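# Approaching Hindsight with Sequential Alterations in Monotone Rehearsal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Once an undesired outcome has occurred, one can ask which few alterations would have prevented it. An agent facing the avoiding undesired future (AUF) problem must act before the answer is known. We show that it can nevertheless come arbitrarily close to this hindsight benchmark with few extra alterations.

We consider acyclic, monotone and possibly nonlinear rehearsal models with a scalar outcome that should be high. Each actionable variable is observed just before it may be altered, and can be raised to a ceiling that it never exceeds on its own. The noise is otherwise arbitrary, and the influence along each path is known only up to a factor $\kappa$. Let $G$ be a known bound on the possible improvement, and let $K=\kappa k\log(G/\delta)$.

We give a deterministic polynomial-time policy whose outcome, in every season, is within $\delta$ of the best outcome of $k$ alterations chosen in hindsight with the true model. It uses $O(K\log^3(2K))$ alterations, whatever the graph and the number of stages. Every policy needs $\Omega(K)$ alterations in the worst case. By comparison, a single decision can require half of all variables, and a policy that knows only total effects can require $\Omega(kG/\delta)$ alterations when $k\ge G/\delta$.

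## 1 Introduction

Kierkegaard observed that life is understood backwards but must be lived forwards. The problem of *avoiding undesired future* (AUF) has the same difficulty [Zhou, 2022; Qin *et al.*, 2023]. After a late delivery, a manufacturer can trace the delay to a few suppliers and depots at which expediting would have saved the order. During the season, it must decide at each site without knowing which delays will arise next. It also has only a rough idea of how delays propagate.

Tao *et al.* [2025] formulated multi-stage AUF, in which an agent alternates observations and alterations and uses retrospective inference to recover past noise. Their ideal objective is success on the realized outcome. Since that outcome is revealed too late, they optimize a predicted success probability one stage at a time. They also give a condition under which a new observation improves the prediction of an imprecise linear model. Two questions remain. How close can sequential decisions come to the ideal objective? How precise must the model be for this?

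We answer both questions for monotone models in which an alteration restores a variable to its best value. Our benchmark sees all the noise of the season in advance, knows the true equations, and alters the best $k$ variables. No policy with $k$ alterations can beat it. We ask how many alterations a sequential agent needs to come within $\delta$ of it.

The standard method is to accept every alteration whose immediate gain exceeds a threshold [Badanidiyuru *et al.*, 2014; Norouzi-Fard *et al.*, 2016]. It needs on the order of $kG/\delta$ alterations, where $G$ bounds the possible improvement. We reduce the dependence on $G/\delta$ exponentially. Our agent builds a *lead*, which consists of gains that no set of $k$ alterations can reproduce. It then uses this lead to pay for ignoring ever larger opportunities. Under the assumptions of Section 2, our contributions are as follows.

- We give a deterministic polynomial-time policy that comes within $\delta$ of hindsight in every season. It uses $\tilde O(\kappa k\log(G/\delta))$ alterations and needs no noise distribution.
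- We prove a lower bound of $\Omega(\kappa k\log(G/\delta))$. Up to logarithmic factors, the price of an imprecise model is therefore linear in $\kappa$. For graphs of bounded depth, our bounds match up to a constant.
- We show that the logarithmic dependence is lost without timely observations, without knowledge of the graph beyond total effects, or without the ceiling.

## 2 Background

### 2.1 Structural Rehearsal Models

We use structural rehearsal models [Qin *et al.*, 2023] whose graphs are acyclic and have no bi-directional edges. Let $V_1,\dots,V_n$ be the actionable variables in temporal order, and let $Y$ be a scalar outcome. All other variables may be unobserved. Substituting their equations gives
$$V_i=f_i(V_1,\dots,V_{i-1};\epsilon),\qquad Y=f(V_1,\dots,V_n;\epsilon),$$
where $\epsilon$ collects the noise of the season. An alteration $Rh(V_i=a)$ replaces the equation of $V_i$ by the constant $a$. The largest feasible value of $a$ is $u_i$.

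It is convenient to work with the *shortfalls* $X_i=u_i-V_i$ and $X_{n+1}=f(u_1,\dots,u_n;\epsilon)-Y$. In a given season they satisfy
$$X_i=g_i(X_1,\dots,X_{i-1}),\qquad i=1,\dots,n+1,$$
with $g_{n+1}(0)=0$. The functions $g_i$ absorb the noise. They are unknown and may change between seasons.

A *path* is an increasing sequence of nodes in $\{1,\dots,n+1\}$. Given edge weights $w$, the weight $w(\pi)$ of a path is the product over its edges.

**Assumption 1 (Monotone, imprecisely known influence).** The agent knows numbers $0\le w_{ji}\le\bar w_{ji}$, for $j<i$, such that
$$w_{ji}\,t\le g_i(x+t\mathbf e_j)-g_i(x)\le\bar w_{ji}\,t\qquad\text{for all }x\text{ and all }t\ge0.$$
Moreover, $\bar w(\pi)\le\kappa\,w(\pi)$ for every path $\pi$ ending at $n+1$, where $\kappa\ge1$.

A known linear model with nonnegative coefficients has $\kappa=1$. If each slope is known up to a factor $1+\eta$ and paths of positive weight have at most $L$ edges, one may take $\kappa=(1+\eta)^L$.

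**Assumption 2 (Ceiling).** $g_i(0)\ge0$ for all $i$.

Thus no variable exceeds $u_i$ unless an earlier variable exceeds its own ceiling. Delays, backlogs and contamination levels that an alteration resets to zero are examples.

By monotonicity, the best value for an altered variable is $u_i$. A decision is therefore a set $B\subseteq\{1,\dots,n\}$ of nodes whose shortfalls are set to zero. We write $X(B)$ and $Y(B)$ for the resulting values.

### 2.2 The AUF Problem

The desired region is $[\tau,\infty)$. At stage $i$, the agent observes the *pending value* $p_i=g_i(X_1,\dots,X_{i-1})$, which is the shortfall that $V_i$ will have if left alone. It then decides irrevocably whether to alter $V_i$. For an integer $k\ge1$, the hindsight benchmark is
$$Y_k^*=\max_{|S|\le k}Y(S).$$
The agent knows a number $G$ with $Y(B)-Y(\emptyset)\le G$ for all $B$, and is given a tolerance $0<\delta\le G/2$. It *matches hindsight* in a season if its outcome is at least $Y_k^*-\delta$.

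## 3 The Proposed Approach

The agent maintains a growing *plan* $A$. During stage $i$ it may add any node $s\ge i$ to the plan. At the end of the stage, it alters $V_i$ exactly when $i\in A$. The final plan is thus the set of altered variables.

Let $W_{ij}(B)$ be the total $w$-weight of the paths from $i$ to $j$ that contain no node of $B$, with $W_{ii}(B)=\mathbf 1(i\notin B)$. Define $\bar W_{ij}(B)$ from $\bar w$ in the same way, and put $c_i(B)=W_{i,n+1}(B)$.

### 3.1 Retrospective Inference

At stage $i$, the agent uses the lower slopes to infer a *shock*
$$z_i=p_i-\sum_{j<i}w_{ji}X_j\ \ge 0 .$$
Because the model is imprecise, part of $z_i$ may really be inherited from an earlier node $s$. The agent bounds this part by
$$b_{si}=X_s\sum_{s\le j<i}\bar W_{sj}(A)\,(\bar w_{ji}-w_{ji}),\qquad \beta_{si}=\min\{1,\,b_{si}/z_i\}.\tag{1}$$

We track each shock along its paths to the outcome. Let stage $i$ last $z_i$ units of an internal clock, so that a stage with $z_i=0$ needs no processing. A *particle* is a pair $(t,\pi)$, where $t$ is a time in some stage $i$ and $\pi$ is a path from $i$ to $n+1$. We say that it is released at time $t$. Particles carry the measure $d\mu=w(\pi)\,dt$, which we call *mass*.

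The *blame* of a node $s$ for a particle of stage $i$ is
$$a_s=\begin{cases}\beta_{si}& s<i,\\ \mathbf 1(s\in\pi)& s\ge i.\end{cases}$$
For $x\in\mathbb R_+^n$, put $\sigma_x=\sum_sx_sa_s$. For a set $S$, put $\sigma_S=\sum_{s\in S}a_s$.

### 3.2 Exposure and Lead

We use three properties of a particle.

- It *escapes* if its path avoids the plan as it stands at the time of release.
- It is *blocked* if its path meets the current plan. An escaping particle can become blocked later.
- It is *exposed at $s$* if it escaped, its path contains $s$, and no node $v\ge s$ of its path is in the current plan.

The *exposure* $e_s$ is the mass of the released particles that are exposed at $s$. It includes escaping particles that were later blocked before reaching $s$, so it records effort that altering $s$ would have saved. The *lead* over a set $S$ is
$$\mathrm{Lead}(S)=\int_{\text{released and blocked}}(1-\sigma_S)_+\,d\mu .$$
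It never decreases during the season.

**Lemma 1.** *For any policy of the above form, the total mass is at most $G$. At the end of the season, every set $S$ satisfies*
$$Y(S)-Y(A)\le\kappa\sum_{s\in S}e_s-\mathrm{Lead}(S).$$

The agent may therefore tolerate larger exposures once it has a lead over every $S$ with $|S|\le k$. The following test avoids enumerating these sets.

**Lemma 2.** *Given $M>0$, a deterministic polynomial-time test returns one of two answers:*

- *a certificate that $\mathrm{Lead}(S)>M$ for all $S$ with $|S|\le k$;*
- *a witness $x\in\mathbb R^n_+$ with $\sum_sx_s\le2k$, such that the released and blocked particles with $\sigma_x<1/2$ have mass at most $4M$.*

### 3.3 Rehearsal with a Plan

Let $\ell$ be the least power of two with $\ell\ge\log_2(G/\delta)$. From now on, put
$$K=\kappa k\ell,\qquad H=12+\lceil2\log_2K\rceil .$$
Algorithm 1 keeps every exposure at most a level $\lambda$, and doubles $\lambda$ when the lead permits. A *phase* is a period of constant $\lambda$. We always write $\theta=\lambda/(2H+2)$.

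**Algorithm 1: Rehearsal with a Plan**

```
 1  A ← ∅;  λ ← δ/(κk);  pool ← ∅;  m ← 0
 2  for i ← 1 to n do
 3     Observe p_i, and infer z_i and the β_si.
 4     Release the particles of stage i. Escaping ones enter the pool.
 5     whenever the pool's mass through some a ≥ i reaches θ, pause:
 6        Add a to A, and run the test with M = 2κkλ.
 7        if it returns a certificate then
 8           λ ← 2λ;  pool ← ∅;  m ← 0
 9        else
10           m ← m + 1
11           Move the pool's particles through a into batch m.
12           Let the block be the union of the last 2^h batches,
                where 2^h is the largest power of two dividing m.
13           for s ← n down to i do
14              if the block's particles exposed at s have mass ≥ θ
                   then add s to A
15     Perform Rh(V_i = u_i) if i ∈ A.
```

Lines 13–14 *sweep* the block backwards from the outcome, updating $A$ as they proceed. When several costly shortfalls share a bottleneck, the sweep plans an alteration at the bottleneck or beyond it. Working backwards prevents it from selecting many nodes that all block the same mass.

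## 4 Theoretical Analysis

We first state the guarantee and then show that it is nearly optimal. All proofs are in the appendix.

**Effectiveness Analysis.**

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 achieves $Y(A)\ge Y_k^*-\delta$ in every season. It makes $O(K\log^3(2K))$ alterations, where $K=\Theta(\kappa k\log(G/\delta))$ and the constants are absolute. It uses a number of arithmetic operations polynomial in $n$ and $K$.*

The number of alterations depends on neither $n$ nor the graph, except through $\kappa$ and $G$. The benchmark is evaluated in the true model. Imprecision increases the number of alterations, but it does not weaken the guarantee on the outcome.

**Corollary 1.** *Let the noise have any distribution under which Assumptions 1 and 2 and the bound $G$ hold almost surely. Then*
$$\mathbb P\big(Y(A)\ge\tau-\delta\big)\ge\mathbb P(Y_k^*\ge\tau).$$
*If the outcome also contains an additive $\mathcal N(0,\sigma^2)$ term that is independent of all other noise and enters no other equation, then*
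$$\mathbb P\big(Y(A)\ge\tau\big)\ge\mathbb P(Y_k^*\ge\tau)-\frac{\delta}{\sigma\sqrt{2\pi}}.$$

In the second case, $\tilde O(\kappa k\log(G/(\varepsilon\sigma)))$ alterations bring the success probability within $\varepsilon$ of that of any policy with $k$ alterations, including a clairvoyant one.

**Optimality Analysis.** Call a possibly randomized policy *reliable* on a class of instances if it matches hindsight with probability at least $1/2$ on each of them.

**Theorem 2.** *Let $k\ge1$, $\kappa\ge1$ and $G\ge13\delta$. Every policy that is reliable under Assumptions 1 and 2 makes, on some instance, at least*
$$\frac{\kappa k}{8}\Big(1+\Big\lfloor\log_9\frac{G}{13\delta}\Big\rfloor\Big)$$
*alterations in expectation. The instance is linear and has no edges between actionable variables.*

Theorems 1 and 2 determine the worst-case number of alterations up to the factor $\log^3(2K)$. On shallow graphs, a simpler rule removes this factor.

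**Proposition 1.** *Under Assumptions 1 and 2, suppose that every path of positive weight has at most $L$ actionable nodes. Then a deterministic polynomial-time policy matches hindsight in every season with at most $\lceil6\kappa kL\rceil\,(1+\log_2(G/\delta))$ alterations.*

## 5 Hard Instances

In place of experiments, we compare with weaker agents on explicit instances. In a known linear model, the *total effect* of $V_i$ on $Y$ is $c_i(\emptyset)$.

**Theorem 3.** *The following bounds hold on linear instances satisfying Assumption 1 with $\kappa=1$. In (b) and (c), $k$ is even, $k\ge G/\delta$ and $q=\lfloor G/(2\delta)\rfloor$.*

*(a) Under Assumption 2, a reliable policy that decides on each $V_i$ without seeing $p_i$ needs $n/2$ alterations in expectation.*

*(b) Under Assumption 2, a reliable policy that knows the coefficients only through the total effects needs $kq/8$ alterations in expectation.*

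*(c) Without Assumption 2, every reliable policy needs $kq/8$ alterations in expectation.*

Part (a) includes single decisions. Part (b) applies to rules that score an alteration as though no later one will follow, which is how alterations are scored by Tao *et al.* [2025]. Planning later alterations thus gives an exponential improvement in the dependence on $G/\delta$. The threshold method shows that (b) and (c) are tight up to a constant.

**Proposition 2.** *Under Assumption 1 alone, altering $V_i$ exactly when $c_i(\emptyset)\,p_i\ge\delta/(\kappa k)$ matches hindsight with at most $\kappa kG/\delta$ alterations.*

The restriction to one-sided regions also matters. Let $Y=V_1+\epsilon$, where $\epsilon$ arrives after the decision and the target is a short interval. Hindsight can cancel $\epsilon$, whereas no sequential policy can.

## 6 Related Work

Rehearsal learning began with single decisions [Qin *et al.*, 2023; Du *et al.*, 2024; Du *et al.*, 2025]. Recent work replaces the graph by an order [Tao *et al.*, 2026] or drops parametric assumptions [Du *et al.*, 2026]. We take the multi-stage formulation, retrospective inference and the question of imprecise modeling from Tao *et al.* [2025]. Our setting restricts signs and desired regions and assumes that pending values are observed. In return, it allows nonlinear equations and unknown noise. Causal bandits learn interventions across repeated rounds [Lattimore *et al.*, 2016]. Tsirtsis *et al.* [2021] compute the best few changes to a sequence of actions after the fact.

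In a known linear model, our benchmark is a weighted coverage problem on paths. This viewpoint is familiar from Markovian interdiction and diffusion blocking [Gutfraind *et al.*, 2009; Khalil *et al.*, 2014], where the instance is known in advance. The closest online results that we know are the threshold methods for streaming submodular optimization [Badanidiyuru *et al.*, 2014; Norouzi-Fard *et al.*, 2016]. Their overhead for covering is inversely proportional to the relative error, and Proposition 2 adapts their idea. The competitive ratio of online set cover grows with the size of the set system [Alon *et al.*, 2009]. Extra selections have also been studied in prophet inequalities [Ezra *et al.*, 2018; Immorlica *et al.*, 2020], where selecting an item does not change later values.

Our proof borrows several tools. The blocks follow the logarithmic method of Bentley and Saxe [1980]. The backward sweep is inspired by the practice of pushing separators towards a terminal [Marx, 2006]. The test uses the perceptron argument [Novikoff, 1962]. We add the comparison with hindsight through a lead, and a charging argument across phases. That argument uses the factorization of path weights at a node to remove the dependence on graph size.

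## 7 Conclusion

In monotone rehearsal models with a ceiling and observed pending values, $\tilde\Theta(\kappa k\log(G/\delta))$ sequential alterations are necessary and sufficient, in the worst case, to come within $\delta$ of the best $k$ alterations in hindsight. The guarantee holds in every season and uses only interval knowledge of the relations. We have not optimized the constants. It remains open whether the factor $\log^3(2K)$ can be removed, and what is achievable with influences of both signs or with mutual influence.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Put $h_i(x)=g_i(x)-\sum_{j<i}w_{ji}x_j$. The slope of $h_i$ in coordinate $j$ lies in $[0,\bar w_{ji}-w_{ji}]$, and $h_i\ge0$ on the nonnegative orthant. We have $z_i=h_i(X(A))$. Induction shows that $0\le X(B')\le X(B)$ whenever $B\subseteq B'$. Unrolling the equations gives
$$X_j(B)=\sum_{i\le j}h_i(X(B))\,W_{ij}(B).\tag{2}$$
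The total mass is therefore
$$\sum_{i\le n}z_i\,c_i(\emptyset)\le\sum_{i\le n}h_i(X(\emptyset))\,c_i(\emptyset)\le X_{n+1}(\emptyset)\le G.$$

We now compare both $A$ and $S$ with $A\cup S$. Let $\Delta=X(A)-X(A\cup S)\ge0$, and write $X_s=X_s(A)$. We have $\Delta_j=0$ for $j\in A$ and $\Delta_j=X_j$ for $j\in S$. For all other nodes, $\Delta_j\le\sum_{v<j}\bar w_{vj}\Delta_v$. By induction,
$$\Delta_j\le\sum_{s\in S,\ s\le j}X_s\bar W_{sj}(A).\tag{3}$$

Let $B$ be the plan at any moment from the end of stage $s$ on. By (2), $X_sc_s(B)$ is the mass of the particles through $s$ that avoid $B$. All of these escaped and are exposed at $s$. At that moment, therefore,
$$X_s\,c_s(B)\le e_s.\tag{4}$$
Assumption 1, (3) and (4) give
$$Y(A\cup S)-Y(A)=\Delta_{n+1}\le\kappa\sum_{s\in S}e_s .\tag{5}$$

Next, let $z_i'=h_i(X(A\cup S))\ge0$. By (1) and (3),
$$z_i-z_i'\le\sum_{j<i}(\bar w_{ji}-w_{ji})\Delta_j\le\sum_{s\in S,\,s<i}b_{si}.$$
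Hence $z_i'\ge z_i\big(1-\sum_{s\in S,\,s<i}\beta_{si}\big)_+$. Apply (2) to $S$ and to $A\cup S$, and use $h_i(X(S))\ge h_i(X(A\cup S))$ for all $i\le n+1$. This gives
$$Y(A\cup S)-Y(S)\ge\sum_{i\le n}z_i'\,\big(c_i(S)-c_i(A\cup S)\big)\ge\mathrm{Lead}(S).\tag{6}$$
For the last step, $c_i(S)-c_i(A\cup S)$ is the weight of the paths that meet $A$ and avoid $S$, while paths meeting $S$ contribute nothing to the lead. Subtracting (6) from (5) proves the lemma. ∎

### A.2 Proof of Lemma 2

Start with $y=0$ and repeat the following step. Put $x_s=\lceil ny_s\rceil/n$, and let $Q$ be the set of released and blocked particles with $\sigma_x<1/2$. If $\mu(Q)\le4M$, return $x$. Otherwise put
$$d_s=\frac1{\mu(Q)}\int_Qa_s\,d\mu\in[0,1],$$
and replace $y$ by the Euclidean projection of $y+d/(4n)$ onto $\{y\ge0:\sum_sy_s\le k\}$. After $16nk+1$ updates, return a certificate.

A returned witness has $\sum_sx_s\le k+1\le2k$. To justify the certificate, suppose that $|S|\le k$ and $\mathrm{Lead}(S)\le M$. At every update,
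$$\int_Q(1-\sigma_S)\,d\mu\le M<\mu(Q)/4,$$
so $d\cdot\mathbf 1_S>3/4$. Also $d\cdot y\le d\cdot x<1/2$. Thus $\|y-\mathbf 1_S\|^2$ decreases by at least $\frac1{8n}-\frac1{16n}=\frac1{16n}$. It starts at no more than $k$, so $16nk+1$ updates are impossible.

The required integrals are computed by dynamic programming over the graph, separately for each starting node. The state records the current node, whether $A$ has been met, whether $s$ has been visited, and the sum of $x$ along the path. Only sums below $1/2$ matter, and they are multiples of $1/n$. ∎

### A.3 Two Auxiliary Lemmas

The first lemma bounds the blame caused by imprecision.

**Lemma 3.** *Let $e$ be the exposure of $s$ at the end of stage $s$. The integral of $a_s$ over the escaping particles of later stages is at most $(\kappa-1)e$.*

*Proof.* Let $B$ be the plan at the end of stage $s$. The escaping mass in a stage $i>s$ is at most $z_ic_i(B)$. The integral is therefore at most
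$$\sum_{s<i\le n}b_{si}c_i(B)\le X_s\sum_{s\le j<i\le n+1}\bar W_{sj}(B)(\bar w_{ji}-w_{ji})\,c_i(B)=X_s\big(\bar W_{s,n+1}(B)-c_s(B)\big).$$
The equality follows by expanding $\bar w(\pi)-w(\pi)$ one edge at a time. Assumption 1 and (4) finish the proof. ∎

**Lemma 4.** *In Algorithm 1, sweeping a block of $2^h$ batches adds at most $2^h$ nodes. As long as every phase has formed fewer than $2^H$ batches, $e_s\le\lambda$ for all $s$.*

*Proof.* Charge each node added by a sweep to the particles of the block exposed at it, which have mass at least $\theta$. Once $s$ is added, no particle through $s$ is exposed at an earlier node. The charged sets are therefore disjoint. The block has mass $2^h\theta$, which proves the first claim.

Now fix a phase and a node $s$ whose stage has not ended. The pool has mass at most $\theta$ through $s$. The binary expansion of $m$ partitions the batches of the phase into at most $H$ blocks that have been swept. (While a sweep is in progress, use the pool and the partition from just before its batch was formed.) Each swept block has mass less than $\theta$ exposed at $s$, and enlarging the plan can only reduce this mass.

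The particles of the phase thus contribute at most $(H+1)\theta=\lambda/2$ to $e_s$. This contribution cannot grow after the phase or stage $s$ has ended. Summing over the phases, whose levels double, gives $e_s\le\lambda$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Number the phases from $0$, so that phase $r$ has level $\lambda_r=2^r\delta/(\kappa k)$. Leaving phase $r$ requires a lead above $2\kappa k\lambda_r=2^{r+1}\delta$. Every lead is at most $G\le2^\ell\delta$, so all phases lie in $\{0,\dots,\ell-1\}$.

Stop the run at the moment when its $N$-th batch is formed, for any $N\le2^H$. Lemma 4 applies up to this moment. We will show that
$$N\le32(H+1)\,K\ln(81K).\tag{7}$$

**Step 1: Charging batches to witnesses.** Let $\nu$ be the restriction of $\mu$ to escaping particles, divided by the level $\lambda(t)$ at release. The batches are disjoint, and each has $\nu$-measure $1/(2H+2)$.

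Place the $\ell$ phases at the leaves of a complete binary tree, and identify each tree node with its interval $J$ of phases. Discard the intervals in which no batch was formed. For each remaining $J$, let $t_J$ be the moment of the test that preceded its last batch, and let $x^J$ be the witness returned. Call a particle *$J$-heavy* if $\sigma_{x^J}\ge1/4$.

All particles in the batches of phase $r$ are released and blocked at the moment $t_{\{r\}}$. By Lemma 2, those that are not $\{r\}$-heavy have mass at most $8\kappa k\lambda_r$. Over all phases, their $\nu$-measure is at most $8K$.

Assign every other batched particle of phase $r$ to the largest $J\ni r$ for which it is $J$-heavy. For a given $J$, let $y$ be the witness of its parent $J^+$, or let $y=0$ if $J$ is the root. Let $E_J$ be the set of escaping particles that are released in the phases of $J$, no later than $t_J$, and have $\sigma_y<1/4$. The particles assigned to $J$ lie in $E_J$ and are $J$-heavy. Their $\nu$-measure is therefore at most
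$$4\sum_sx^J_s\int_{E_J}a_s\,d\nu .\tag{8}$$

**Step 2: The contribution of one node.** We claim that
$$\int_{E_J}a_s\,d\nu\le\kappa+\ln(9\kappa k)+|J|\ln4.\tag{9}$$
Particles released after stage $s$ contribute at most $\kappa-1$. This follows from Lemmas 3 and 4, since $\lambda$ never decreases.

It remains to bound the $\nu$-measure of the particles of $E_J$ through $s$. For a particle through $s$, split $\sigma_y$ into
$$\sigma^-=\sum_{v<s}y_va_v,\qquad\sigma^+=\sum_{v\ge s}y_va_v .$$
The first term depends only on the part of the path up to $s$, and the second only on the part from $s$ on. Let $F$ be the set of all particles through $s$ with $\sigma^-<1/4$ and $\sigma^+<1/4$. It contains the particles of $E_J$ through $s$, and $\sigma_y<1/2$ on $F$.

Define two functions of time.

- $\rho(t)$ is the weight of the paths from the node of the current stage to $s$ that have $\sigma^-<1/4$ and whose nodes before $s$ avoid the current plan. It is zero after stage $s$.
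- $\gamma(t)$ is the weight of the paths from $s$ to $n+1$ that have $\sigma^+<1/4$ and avoid the current plan.

Escaping particles of $F$ are released at the rate $\rho(t)\gamma(t)$. Put $P(t)=\int_0^t\rho$. Joining a path counted by $\rho(t')$, for $t'\le t$, to a path counted by $\gamma(t)$ gives a particle that escaped at time $t'$ and is exposed at $s$ at time $t$. Hence
$$P(t)\gamma(t)\le e_s(t)\le\lambda(t).$$
Also $\gamma(t)\le\gamma(0)$. Let $\lambda_-$ be the level of the first phase of $J$, and write $\ln_+=\max\{0,\ln\}$. Then
$$\nu(E_J\cap F)\le\int_0^{P(t_J)}\min\Big\{\frac{\gamma(0)}{\lambda_-},\frac1P\Big\}\,dP\le1+\ln_+\frac{P(t_J)\gamma(0)}{\lambda_-}.\tag{10}$$

The product $P(t_J)\gamma(0)$ is at most the mass of the particles of $F$ released by $t_J$. If $J$ is the root, this mass is at most $G\le\kappa k2^{|J|}\lambda_-$.

Otherwise, consider these particles at the moment $t_{J^+}$, which is not earlier than $t_J$. Let $\lambda_+\le4^{|J|}\lambda_-$ be the level at that moment. The blocked ones have mass at most $8\kappa k\lambda_+$, because $y$ is the witness and $\sigma_y<1/2$. The others are exposed at $s$ and have mass at most $\lambda_+$.

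In both cases the ratio in (10) is at most $9\kappa k\,4^{|J|}$. This proves (9).

**Step 3: Summation.** The tree has fewer than $2\ell$ intervals, and their total length is at most $\ell\log_2(2\ell)$. Since $\sum_sx_s^J\le2k$, (8) and (9) give
$$\frac N{2H+2}\le8K+8k\Big(2\ell\big(\kappa+\ln(9\kappa k)\big)+2\ell\ln(2\ell)\Big)\le24K+16K\ln(18K)\le16K\ln(81K).$$
This is (7). For $K\ge1$ we have $H+1\le14\sqrt K$ and $\ln(81K)\le4.4\sqrt K$. Hence $N\le1972K^2<2^H$. The run therefore never forms $2^H$ batches, and both Lemma 4 and (7) hold for the whole season.

**Step 4: The guarantees.** Line 6 is executed at most $N+\ell$ times. In a phase with $m$ batches, the swept blocks of any one size contain at most $m$ batches in total, and there are at most $H$ sizes. By Lemma 4,
$$|A|\le(H+1)N+\ell=O(K\log^3(2K)).$$

Let $R$ be the last phase, and let $|S|\le k$. Lemmas 1 and 4 give
$$Y(S)-Y(A)\le\kappa k\lambda_R-\mathrm{Lead}(S).$$
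If $R=0$, this is at most $\delta$. If $R\ge1$, the last certificate gives $\mathrm{Lead}(S)>2\kappa k\lambda_{R-1}=\kappa k\lambda_R$, so the right side is negative.

For the running time, note that the stage boundaries and pauses cut the clock into at most $n+N+\ell$ intervals. Within each interval, the particles of the pool or of a batch are described by a starting node, a set of nodes to avoid, and at most one node to visit. Their masses through any node and their exposures are computed by dynamic programming. Pool masses grow linearly between pauses, so the next pause can be computed directly. Together with Lemma 2, this proves Theorem 1. ∎

The first claim of Corollary 1 is immediate. For the second, condition on all noise other than the additive Gaussian term. This fixes $A$, and the conditional density of $Y(A)$ is at most $1/(\sigma\sqrt{2\pi})$. Hence $\mathbb P(\tau-\delta\le Y(A)<\tau)\le\delta/(\sigma\sqrt{2\pi})$. ∎

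### A.5 Proof of Proposition 1

Start with $\lambda=\delta/(2\kappa k)$. Add a node to the plan whenever the particles through it that escaped in the current phase reach mass $\lambda$. After $\lceil6\kappa kL\rceil$ additions, double $\lambda$ and begin a new phase. In phase $r$, at most $\lambda_r$ mass escapes through any node, so $e_s\le2\lambda$ at all times.

Consider a completed phase $r$. Each particle counts towards at most $L$ additions. The escaping particles of the phase that are blocked at its end therefore have mass at least $6\kappa k\lambda_r$. By Lemma 3, the integral of any $a_s$ over them is at most $\lambda_r+2(\kappa-1)\lambda_r\le2\kappa\lambda_r$. Thus $\mathrm{Lead}(S)\ge4\kappa k\lambda_r=2^{r+1}\delta$ whenever $|S|\le k$.

If $R$ is the last phase, the exposure term in Lemma 1 is at most $2\kappa k\lambda_R=2^R\delta$. This equals $\delta$ when $R=0$ and is covered by the lead when $R\ge1$. Finally, $2^R\delta\le G$ bounds the number of phases. ∎

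### A.6 Proof of Proposition 2

Introduce the alterations in temporal order. By Assumption 1, altering $i$ raises the outcome by at least $c_i(\emptyset)p_i\ge\delta/(\kappa k)$. This bounds the number of alterations by $\kappa kG/\delta$.

At the end of the season, $c_s(\emptyset)\,(X_s(A))_+\le\delta/(\kappa k)$ for every $s$. Let $|S|\le k$ and put $\Delta=(X(A)-X(S))_+$. For $s\in S$ we have $\Delta_s=(X_s(A))_+$. Only positive shortfalls are altered, so $X_i(A)\le g_i(X(A))$ for all $i$. Hence $\Delta_i\le\sum_{j<i}\bar w_{ji}\Delta_j$ for $i\notin S$. Unrolling gives
$$\Delta_{n+1}\le\kappa\sum_{s\in S}c_s(\emptyset)\,(X_s(A))_+\le\delta.\qquad∎$$

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 2

Let $m=\lceil\kappa k\rceil\le2\kappa k$ and $R=\lfloor\log_9(G/(13\delta))\rfloor$. The variables arrive in rounds $0,\dots,R$, each of size $m$. Every variable affects only the outcome, with a slope known to lie in $[1,\kappa]$.

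In instance $I_r$, each variable of round $j\le r$ has shortfall $4\cdot9^j\delta/(\kappa k)$, and later variables have shortfall zero. A uniformly random set of $k$ variables in round $r$ has slope $\kappa$. All other slopes are $1$. The total possible gain is at most
$$\Big(\frac{9m}8+\kappa k\Big)\frac{4\cdot9^r\delta}{\kappa k}\le13\cdot9^r\delta\le G.$$

Hindsight gains at least $4\cdot9^r\delta$, while the rounds before $r$ offer at most $9^r\delta$ in total. Matching hindsight thus requires a gain of at least $2\cdot9^r\delta$ in round $r$. A reliable policy consequently has expected gain at least $9^r\delta$ in that round.

Let $\alpha_r$ be its expected number of alterations in round $r$. The observations do not depend on the slopes, and the mean slope in that round is $1+(\kappa-1)k/m\le2$. Therefore
$$2\alpha_r\cdot\frac{4\cdot9^r\delta}{\kappa k}\ge9^r\delta,$$
which gives $\alpha_r\ge\kappa k/8$. The observations in $I_r$ and $I_R$ agree through round $r$. On $I_R$, the policy hence makes at least $(R+1)\kappa k/8$ alterations in expectation. ∎

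### B.2 Proof of Theorem 3

**(a)** Take $n$ variables that affect only the outcome, each with slope $1$. In season $j$, variable $j$ has shortfall $G$ and all others have shortfall zero. A reliable policy alters $j$ in this season with probability at least $1/2$. Until it decides on $j$, it cannot distinguish this season from the one in which all shortfalls vanish. In the latter season it therefore makes at least $n/2$ alterations in expectation.

For (b) and (c), take $q\le k/2$ groups of $k/2$ variables. Each variable has shortfall $4\delta/k$, so each group has total shortfall $2\delta$. After all groups come actionable variables $Z_1,\dots,Z_q$, which feed the outcome. All edges have slope $1$. In both constructions, the possible gain is at most $2q\delta\le G$.

**(b)** In instance $j$, group $j$ feeds the outcome directly, and every other group $j'$ feeds $Z_{j'}$. The $Z$ variables have no noise of their own. All total effects equal $1$ in all $q$ instances. Hindsight removes the entire shortfall by altering group $j$ and every $Z_{j'}$ with $j'\ne j$. Matching it requires altering at least half of group $j$.

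**(c)** Every group $j'$ feeds $Z_{j'}$. In instance $j$, the shortfall of $Z_j$ receives an additional noise term $-2\delta$, which violates the ceiling. Hindsight reaches $X_{n+1}=-2\delta$ by altering group $j$ and every $Z_{j'}$ with $j'\ne j$. Those other $Z_{j'}$ always have nonnegative shortfall. Matching hindsight therefore requires leaving $Z_j$ alone and altering at least half of group $j$.

In both cases, the $q$ instances are indistinguishable to the policy until all groups have passed. A reliable policy must then alter at least half of each group with probability at least $1/2$. This gives at least $kq/8$ alterations in expectation. ∎
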